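# CERTIFYING NARROWER PREDICTION SETS UNDER DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deployment controller pays for its miscoverage budget in interval width, and it switches pipelines in order to pay less. Its switching gates, however, test mean losses. We ask whether a gate can certify that the new pipeline is *narrower*. The answer depends on how long the data law stays fixed, which is irrelevant for a mean. Suppose the law may change every $L$ steps, and at each step some threshold leaves the incumbent $\epsilon$ above the budget $\alpha$ and the fallback $\epsilon$ below it. If $(L+1)\epsilon<\alpha$, no amount of data suffices. As $\epsilon\to0$ and $L\epsilon\to\infty$, the shortest monitoring window with error probabilities $\delta$ is

$$\frac{\ln(1/\delta)}{\epsilon^2}\,\exp\Big((1+o(1))\,\frac{\pi^2\alpha(1-\alpha)}{L\epsilon^2}+O(1)\Big).$$

A test supermartingale built from ranks attains this length. The same exponent is attainable, with a larger polynomial prefactor, when the change times are unknown.

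## 1 INTRODUCTION

A deployed predictor can hold a miscoverage budget by moving its threshold after every outcome (Gibbs & Candès, 2021). When the predictor degrades, its intervals widen. The operator then wants to move to a pipeline that meets the same budget with narrower intervals.

*Deployment Risk Control for Sequential Prediction Systems* (Anonymous, 2027), called DRC below, formalizes this loop with two ledgers. One controls delivered miscoverage. The other allows a structural change only after an e-process rejects a null hypothesis about the conditional mean of a paired statistic. For a mean effect $\Delta$, DRC's detectability condition (†) asks for a window of order $\Delta^{-2}$, up to logarithms, however fast the data law changes.

DRC reports its main benefit as a reduction in width, but its certificate concerns a mean. The two can disagree. At $\alpha=0.1$, let the incumbent's score always be $0.3$, and let the fallback's be $1$ with probability $0.2$ and $0$ otherwise. A gate on mean scores correctly fires, and the required threshold rises from $0.3$ to $1$.

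**This paper.** We ask what replaces (†) when the gate's null is that *the fallback is never narrower than the incumbent*. Width is a quantile, so this null is not convex. Regimes that each favor the incumbent can favor the fallback once pooled. A gate can avoid pooling by comparing widths within each regime, but an accurate comparison at margin $\epsilon$ needs regimes of length about $\epsilon^{-2}$. We show that certification remains possible down to length about $\epsilon^{-1}$ and no further, and we determine its exponential cost in between.

There are three contributions. (i) *The frontier:* matching bounds on the window, including the constant in the exponent (Theorem A). (ii) *The gate:* a rank statistic that attains the frontier for arbitrary score laws, including ties (Theorem 3.1). (iii) *Unknown change times:* a gate with the same exponent that never locates a change (Theorem 3.2).

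### 1.1 Related work

*Sequential quantile comparison.* Howard & Ramdas (2022) give anytime-valid quantile A/B tests for i.i.d. data. Mineiro & Howard (2023) allow drift and estimate the time-averaged distribution function. Neither tests a quantile ordering that holds separately in every regime.

*Block-constant environments.* The closest testing result is Theorem 4 of Wu (2027), which compares one mean risk with the smaller of two others. At gap $\epsilon$, the critical block length there is $\Theta(\ln(1/\epsilon))$. Over a range of longer blocks, the convex hulls of the hypotheses are only $\exp(-\Theta(\ln^2(1/\epsilon)))$ apart. The observation that identifiability can long precede useful detection appears there. For width we obtain a polynomial critical length, an exponential cost, and the exact exponent.

*Binomial mixtures.* Tian et al. (2017) and Vinayak et al. (2019) estimate the distribution of biases of $N$ coins tossed $L$ times each. They obtain rates $1/L$ and $1/\sqrt{L\ln N}$ up to constants, using moment matching and bounds on Bernstein coefficients. We use both ideas. Our regimes are arbitrary bivariate laws, with no known threshold that reduces them to coins. The sharp exponent also needs coefficient growth $e^{(1+o(1))d^2/(2L)}$ at degree $d$, where their bound gives $e^{d^2/L}$ times a polynomial in $L$.

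*Ranks and mixtures of quantiles.* Stratified rank tests go back to van Elteren (1960), whose null is equality of distributions. Yang & Zentefis (2024) and Kolotilin & Wolitzky (2024) characterize the quantiles of the components of a mixture. Proposition 3.3 is a short application of the latter's construction.

## 2 THE WIDTH-GATING PROBLEM

### 2.1 Protocol

Fix $\alpha\in(0,1/2]$, and put $\tau=1-\alpha$ and $\sigma=\sqrt{\alpha\tau}$. At step $t$ the incumbent and the fallback have real nonconformity scores $A_t$ and $B_t$. A threshold covers a score that does not exceed it. The pairs $(A_t,B_t)$ are independent, with laws $P_t$. Dependence within a pair is arbitrary.

For a law $P$, let $F_A,F_B$ be its marginal distribution functions. Let $Q_A(u)=\inf\{q:F_A(q)\ge u\}$, and define $Q_B$ likewise. The incumbent's *width* is $Q_A(\tau)$, the smallest threshold with miss probability at most $\alpha$.

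**Definition 2.1 (Null and margin).** For $0<\epsilon<\alpha$, let

$$\mathcal N=\{P:Q_A(\tau)\le Q_B(\tau)\},\qquad \mathcal G_\epsilon=\{P:\ F_A(q)\le\tau-\epsilon\text{ and }F_B(q)\ge\tau+\epsilon\text{ for some }q\}.$$

The threshold $q$ is unknown and may change with the regime.

### 2.2 Environments and gates

A *change time* is a $t$ with $P_t\ne P_{t-1}$. An environment $(P_t)$ is *scheduled* if it is constant on each block $\{kL+1,\dots,(k+1)L\}$. It is *unscheduled* if we require only that its change times be at least $L$ apart.

**Definition 2.2 (Shortest window).** A gate is a possibly randomized stopping time. For $0<\delta\le1/8$, it is *valid* if it ever fires with probability at most $\delta$ in each environment with all $P_t\in\mathcal N$. The *shortest window* is the least $W$ such that some valid gate fires by step $W$, with probability at least $1-\delta$, in each environment with all $P_t\in\mathcal G_\epsilon$. We write $W^*$ for scheduled environments and $W^*_{\rm u}$ for unscheduled ones.

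This is the per-segment validity used by DRC's intervention ledger, with $\delta$ the segment's spend. Throughout, $C$ and $c$ are positive constants depending only on $\alpha$ and a slack $\eta\in(0,1)$.

## 3 THE FRONTIER, AND A GATE THAT ATTAINS IT

### 3.1 The detectability frontier for width

Put

$$\chi=\frac{\pi^2\alpha(1-\alpha)}{L\epsilon^2}.$$

**Theorem A (Width frontier).**

(I) Impossibility. *If $(L+1)\epsilon<\alpha$, then $W^*=\infty$. Indeed, one law for the entire stream is both a mixture of scheduled environments in $\mathcal G_\epsilon$ and a mixture of scheduled environments in which the fallback is always strictly wider.*

*For every $\eta\in(0,1)$ there is $C$ such that the following hold whenever $\epsilon\le1/C$.*

(II) Possibility. *If $L\epsilon\ge(1+\eta)\pi\sigma$, then $W^*<\infty$.*

(III) Exact exponent. *If $L\epsilon\ge C$, then*

$$C^{-1}e^{(1-\eta)\chi}\ \le\ \frac{\epsilon^2W^*}{\ln(1/\delta)}\ \le\ Ce^{(1+\eta)\chi}.$$

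In words, width is as cheap to certify as a mean once regimes last about $\epsilon^{-2}$ steps. Shorter regimes cost exponentially more, and below order $\epsilon^{-1}$ the cost is infinite. For fixed $\delta$ and $1\ll\ln(W/L)\ll L$, inverting (III) shows that the smallest margin certifiable in $W$ steps is

$$(1+o(1))\,\pi\sqrt{\frac{\alpha(1-\alpha)}{L\ln(W/L)}}.$$

*Proof sketch.* Divide the score axis into cells that alternately favor the two pipelines. Moving mass from the bottom cell to the top slides the quantile through these cells. The identity of the narrower pipeline then alternates as the bias of a single coin moves in steps of about $\epsilon$. A polynomial of degree $L$ cannot follow $L+1$ alternations, which gives (I). With more tosses, an alternation of frequency $\pi/\epsilon$ is observed through noise of variance $\sigma^2/L$, and its squared amplitude shrinks by $e^{-\chi}$. Appendix C gives the full argument. The upper bounds follow from the next theorem.

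### 3.2 The rank gate

At each step draw an independent fair sign $Y_t$ and an independent uniform $\zeta_t\in[0,1]$. Let $S_t=A_t$ if $Y_t=-1$, and $S_t=B_t$ if $Y_t=1$. Given $n$ steps, sort the triples $(S_t,Y_t,\zeta_t)$ lexicographically. Let $Y_{(1)},\dots,Y_{(n)}$ be their signs in that order, and set

$$D=\frac1n\sum_{i=0}^{n-1}c_iY_{(i+1)}-\frac\epsilon2 .\tag{1}$$

Write $\mu(P)$ for the mean of $D$ when all $n$ steps have law $P$. Write $\kappa(P,P')=\max(\|F_A-F'_A\|_\infty,\|F_B-F'_B\|_\infty)$.

**Theorem 3.1 (Rank gate).** *Let $d=\lceil(1+2\eta)\pi\sigma/\epsilon\rceil$ and $\Delta=\eta\epsilon/(2+4\eta)$. For $\epsilon\le1/C$ and $n\ge d+2$, there are weights $c_i$ with the following properties.*

(a) Sign. *If $P^0\in\mathcal N$, then $\mu(P)\le-\Delta+\kappa(P,P^0)$ for every $P$. If $P^0\in\mathcal G_\epsilon$, then $\mu(P)\ge\Delta-\kappa(P,P^0)$ for every $P$.*

(b) Size. *We have $|D|\le R$, and replacing one triple changes $D$ by at most $R/n$, where*

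$$R=C\Big(1+\frac{d^2}n\Big)\exp\frac{d(d+1)}{2(n-1-d)}\ \ge 1 .$$

(c) Gate. *Compute $D_1,D_2,\dots$ on disjoint groups of $n$ steps, each inside one regime, and set*

$$E_k=\exp\Big(\frac{8n\Delta}{R^2}\sum_{j\le k}D_j\Big).$$

*If all regimes lie in $\mathcal N$, then $E_k$ is a supermartingale. If all lie in $\mathcal G_\epsilon$ and $kn\ge R^2\Delta^{-2}\ln(1/\delta)$, then $\mathbb P(E_k\ge1/\delta)\ge1-\delta$.*

The proof (Appendices A and B) writes the comparison as the integral of a bounded function over $[0,\tau]$. Rank statistics estimate its integral against any polynomial of degree below $n$ without bias. We therefore approximate $\mathbf 1_{[0,\tau]}$ in $L^1$ by a polynomial. The optimal approximation constant supplies the same $\pi$ as the alternating cells.

### 3.3 Unknown change times

A group that crosses an unannounced change is not covered by Theorem 3.1(a), and the bound $R$ on its statistic is exponentially large. The exponent nevertheless survives.

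**Theorem 3.2 (Unscheduled environments).** *We have $W^*_{\rm u}\ge W^*$, and Theorem A(II) also holds for $W^*_{\rm u}$. If $\epsilon\le1/C$ and $L\epsilon\ge C$, then*

$$W^*_{\rm u}\le C\epsilon^{-16}e^{(1+\eta)\chi}\ln(1/\delta).$$

*Hence, for fixed $\delta$, $\ln W^*_{\rm u}\sim\ln W^*\sim\chi$ whenever $L\epsilon\to\infty$ and $L\epsilon^2\ln(1/\epsilon)\to0$.*

The proof (Appendix D) slides the group through every position. The biases of groups crossing a change then cancel down to the bias under a mixture of the two regimes. A correction whose mean vanishes away from change times offsets what remains.

### 3.4 A failure boundary on ordinary data

If validity is required under unrestricted drift, the obstruction reaches stationary Gaussian residuals.

**Proposition 3.3 (No persistence).** *Let $L=1$ and fix two marginals. If $Q_A(\tau s)>Q_B(\tau+\alpha s)$ for some $s\in(0,1)$, then some valid gate fires almost surely on every i.i.d. stream with these marginals. Otherwise, every valid gate fires with probability at most $\delta$ on the stream $(Q_A(U_t),Q_B(U_t))$, where the $U_t$ are i.i.d. uniform.*

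For example, let $B_t$ be an absolute Gaussian residual and let $A_t=\rho B_t$. Certification is possible exactly when $\rho>\inf_sQ_B(\tau+\alpha s)/Q_B(\tau s)$. At $\alpha=0.1$ this infimum is numerically about $1.93$. A fallback whose residual is $1.9$ times smaller at every step therefore cannot be certified as narrower.

## 4 LIMITATIONS AND CONCLUSION

**Limitations.** (i) The critical value of $L\epsilon$ is located only between $\alpha$ and $\pi\sigma$, and constants are not uniform in $\alpha$. (ii) Scores are independent over time, and change times do not react to them. (iii) The bounds are worst-case, and shape restrictions could reduce them. (iv) The prefactor in Theorem 3.2 is not optimized. (v) Width means the population quantile, which a threshold recursion may not reach during a short regime.

**Conclusion.** A certificate about width needs an assumption about persistence that a certificate about mean loss does not. The single quantity $\chi$ determines the price of that assumption.

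## A THE RANK WEIGHTS

Norms of polynomials are taken on $[0,1]$, and $b_{m,i}(u)=\binom mi u^i(1-u)^{m-i}$. We use one classical extremal result (Sz.-Nagy, 1953; see also Vaaler, 1985). With $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$,

$$\inf\{\|f\|_{L^1(\mathbb R)}:\ \hat f(\xi)=1/(i\xi)\text{ for }|\xi|\ge1\}=\pi/2.\tag{2}$$

**Lemma A.1 (A localized approximation).** *For every $d\ge C$ there is a polynomial $p$ of degree at most $d$ with*

$$\|p-\mathbf 1_{[0,\tau]}\|_1\le\frac{(1+\eta)\pi\sigma}{2d},\qquad |p(0)|\le C,\qquad |p'(u)|\le\frac{Cd}{(1+d|u-\tau|)^2}.$$

*Proof.* *Step 1: a smooth kernel.* By (2) and a dilation, there are $a<1$ and $f$ with $\|f\|_1<(1+\eta/2)\pi/2$ and $\hat f=1/(i\xi)$ for $|\xi|\ge a$. Taking real and odd parts preserves these properties.

Choose a real even Schwartz function $\psi$ whose transform equals $1$ on $[-a,a]$ and is supported in $[-1,1]$. Replace $f$ by $f+\psi*(f_1-f)$, where $f_1\in C_c^\infty$ is real, odd, and close enough to $f$ in $L^1$ to preserve the norm bound. For the new $f$,

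$$1-i\xi\hat f=\hat\psi\,(1-i\xi\hat f_1).$$

The right side is smooth and supported in $[-1,1]$. It is thus the transform of a real even Schwartz function $k$ with $\int k=1$. The distributional derivative of $f$ is a unit point mass at $0$ minus $k$. Since $f$ is integrable, $f(x)=\int_x^\infty k-\mathbf 1\{x<0\}$ almost everywhere. In particular $f$ decays faster than any power.

*Step 2: transfer to $[0,1]$.* Write $u=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$. Let $\theta_0$ correspond to $\tau$, so that $\frac12\sin\theta_0=\sigma$. Convolve the $2\pi$-periodic indicator of $[-\theta_0,\theta_0]$ with $x\mapsto d\,k(dx)$. The result $g$ is an even trigonometric polynomial of degree at most $d$. Hence $g(\theta)=p(u)$ for a polynomial $p$ of degree at most $d$, and $|p|\le\|k\|_1$.

All jumps of the periodic indicator other than $\theta_0$ lie at a fixed positive distance from $[0,\pi]$. Since $k$ is Schwartz, on $[0,\pi]$ we have

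$$g(\theta)=\int_{d(\theta-\theta_0)}^\infty k+O(d^{-2}),$$

and the first two derivatives of the remainder are also $O(d^{-2})$. The Jacobian is $\frac12\sin\theta\le\sigma+|\theta-\theta_0|$. Therefore $\|p-\mathbf 1_{[0,\tau]}\|_1\le\sigma\|f\|_1/d+O(d^{-2})$, which gives the first bound.

Finally, $p'(u)=2g'(\theta)/\sin\theta$. On a small fixed neighborhood of $\theta_0$, the derivative bound follows from the decay of $k$ and $|u-\tau|\le|\theta-\theta_0|$. Outside it, $g''=O(d^{-2})$ and $g'(0)=g'(\pi)=0$, so $p'=O(d^{-2})$. □

The next lemma uses the spectrum of the Bernstein–Durrmeyer operator, due to Derriennic (1981).

**Lemma A.2 (Bernstein coefficients).** *If $r=\sum_{i=0}^mr_ib_{m,i}$ has degree at most $d\le m$, then*

$$\frac1{m+1}\sum_ir_i^2\le\Lambda\|r\|_2^2,\qquad\Lambda=\exp\frac{d(d+1)}{m+1-d}.$$

*Proof.* The operator $\mathsf Mh=(m+1)\sum_i\langle h,b_{m,i}\rangle b_{m,i}$ is self-adjoint. We have $(m+1)\langle u^k,b_{m,i}\rangle=\prod_{j=1}^k\frac{i+j}{m+1+j}$. Averaging over a binomial $i$ shows that $\mathsf Mu^k$ has degree $k$ and leading coefficient

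$$\lambda_k=\prod_{j=1}^k\frac{m+1-j}{m+1+j}.$$

On polynomials of degree at most $d$, the least eigenvalue of $\mathsf M$ is therefore $\lambda_d\ge1/\Lambda$. Put $h=\mathsf M^{-1}r$ in this space. Then $r_i=(m+1)\langle h,b_{m,i}\rangle$, so $\frac1{m+1}\sum r_i^2=\langle h,r\rangle\le\Lambda\|r\|_2^2$. □

**Lemma A.3 (Variation of the weights).** *Let $n\ge d+2$, and expand the polynomial of Lemma A.1 as $p=\sum_{i=0}^{n-1}c_ib_{n-1,i}$. Then $1+2\max|c_i|+\sum|c_{i+1}-c_i|\le R$, with $R$ as in Theorem 3.1(b).*

*Proof.* Put $m=n-2$ and $r=p'$. Its coefficients in the basis $b_{m,i}$ are $r_i=(m+1)(c_{i+1}-c_i)$. Lemma A.1 gives $\|r\|_2^2\le Cd$ and $\|(u-\tau)r\|_2^2\le C/d$. Since $u(1-u)b'_{m,i}=(i-mu)b_{m,i}$, the polynomial

$$\tilde r:=\sum_i(i/m-\tau)r_ib_{m,i}=(u-\tau)r+u(1-u)r'/m$$

has degree at most $d$. Expansion in Legendre polynomials gives $\int u(1-u)(r')^2\le d^2\|r\|_2^2$. Hence $d^2\|\tilde r\|_2^2\le Cd(1+d^2/m)^2$.

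Let $w_i=1+d^2(i/m-\tau)^2$, so that $\sum1/w_i\le1+\pi m/d\le5m/d$. Apply Cauchy–Schwarz, and then Lemma A.2 to $r$ and $\tilde r$:

$$\Big(\sum|c_{i+1}-c_i|\Big)^2\le\frac{\sum1/w_i}{m+1}\cdot\frac{\sum w_ir_i^2}{m+1}\le\frac{5\Lambda}d\big(\|r\|_2^2+d^2\|\tilde r\|_2^2\big)\le C\Lambda\Big(1+\frac{d^2}m\Big)^2.$$

Since $c_0=p(0)$, this also bounds $\max|c_i|$. □

## B THE RANK GATE: PROOFS

### B.1 Proof of Theorem 3.1

Use the weights of Lemma A.3. The choice of $d$ gives $\|p-\mathbf 1_{[0,\tau]}\|_1\le\epsilon/2-\Delta$.

*(a)* For a triple drawn under $P$, let $U$ be the conditional probability that an independent triple precedes it. This is the randomized probability integral transform of $S$, so $U$ is uniform. Almost surely, sorting by $U$ agrees with sorting by triples.

Put $y(u)=\mathbb E[Y\mid U=u]\in[-1,1]$. The $(i+1)$st order statistic of $n$ uniforms has density $nb_{n-1,i}$, so $\mu(P)=\int_0^1py-\epsilon/2$. With $\phi=\int_0^\tau y$, it follows that

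$$\phi-\epsilon+\Delta\le\mu(P)\le\phi-\Delta.\tag{3}$$

Let $m_\pm=\mathbb P(U\le\tau,\,Y=\pm1)$. Then $\phi=2m_+-\tau=\tau-2m_-$. The set $\{U\le\tau\}$ is an initial segment of the order on triples, and any two initial segments are nested. Write $\kappa=\kappa(P,P^0)$.

Suppose $P^0\in\mathcal N$, and let $q$ be the incumbent's width under $P^0$. Under $P$ we have $F_A(q)\ge\tau-\kappa$ and $F_B(q-)\le\tau+\kappa$. Consider the initial segment $\{S<q\}\cup\{S=q,\,Y=-1\}$. If it contains $\{U\le\tau\}$, then $2m_+\le F_B(q-)$. Otherwise $2m_-\ge F_A(q)$. In both cases $\phi\le\kappa$.

Suppose $P^0\in\mathcal G_\epsilon$, with threshold $q$. If $\{S\le q\}$ contains $\{U\le\tau\}$, then $2m_-\le F_A(q)\le\tau-\epsilon+\kappa$. Otherwise $2m_+\ge F_B(q)\ge\tau+\epsilon-\kappa$. In both cases $\phi\ge\epsilon-\kappa$. Now apply (3).

*(b)* Replacing a triple changes its own contribution by at most $2\max|c_i|/n$. The triples between its old and new ranks each move one place in the same direction. Together they contribute a change of at most $\sum|c_{i+1}-c_i|/n$. Also $|D|\le\max|c_i|+1$. Apply Lemma A.3.

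*(c)* The bounded-differences inequality (McDiarmid, 1989) states that a function $G$ of $N$ independent inputs, each able to change it by at most $b$, satisfies $\mathbb Ee^{s(G-\mathbb EG)}\le e^{s^2Nb^2/8}$ for all real $s$. Apply it with $N=n$ and $b=R/n$, and put $\lambda=8n\Delta/R^2$. By (a),

$$\mathbb Ee^{\lambda D}\le1\ \text{ on }\mathcal N,\qquad\mathbb Ee^{-\lambda D/2}\le e^{-2n\Delta^2/R^2}\ \text{ on }\mathcal G_\epsilon.$$

The first bound is the supermartingale property. The second and Markov's inequality give $\mathbb P(E_k<1/\delta)\le\delta^{-1/2}e^{-2kn\Delta^2/R^2}\le\delta$. □

### B.2 Upper bounds in Theorem A

Take $n=\min(L,\lceil\epsilon^{-2}\rceil)$. Divide each block into groups of $n$ steps and discard the remainder. Then $k$ groups are complete by step $2kn$. Fire when $E_k\ge1/\delta$. Provided $n\ge d+2$, Ville's inequality makes this gate valid, and

$$W^*\le2n+2R^2\Delta^{-2}\ln(1/\delta).$$

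The proviso holds when $L\epsilon\ge(1+3\eta)\pi\sigma$ and $\epsilon$ is small. Rescaling $\eta$ proves (II).

If $L\epsilon\ge C$ and $\epsilon\le1/C$ with $C$ large, then $d/n$ and $1/d$ are as small as we wish. Consequently

$$\frac{d(d+1)}{n-1-d}\le(1+3\eta)^2\frac{\pi^2\sigma^2}{n\epsilon^2}\le(1+3\eta)^2(\chi+\pi^2\sigma^2).$$

Also $(1+d^2/n)^2\le Ce^{\eta\chi}$. Substituting into $R^2$ and rescaling $\eta$ proves the upper bound in (III). □

## C LOWER BOUNDS AND THE FAILURE BOUNDARY

### C.1 Alternating cells

**Lemma C.1.** *Let $M\in(0,1)$, and let $\theta_j\in[0,1]$ be indexed by a finite interval of integers. Suppose the numbers $x_j=M-\alpha+(1-M)\theta_j$ lie in $[0,M]$ and satisfy $x_{j+1}-x_j>\epsilon$. Then there are laws $\nu_0,\nu_1$ such that*

$$P^{(j)}=(1-\theta_j)\nu_0+\theta_j\nu_1$$

*lies in $\mathcal G_\epsilon$ for odd $j$, and has $Q_A(\tau)<Q_B(\tau)$ for even $j$.*

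*Proof.* Place a cut strictly between each $x_j$ and $x_{j+1}$, at distance at least $\epsilon$ from the one with odd index. The cuts divide $\mathbb R$ into cells, and we give index $j$ to the cell containing $x_j$.

Let $V$ be uniform on $[0,M]$ with probability $M$. Otherwise let $V=-1$ under $\nu_0$ and $V=2$ under $\nu_1$. Let $G$ be the index of its cell. Set $(A,B)=(2G+1,2G)$ for odd $G$, and $(A,B)=(2G,2G+1)$ for even $G$.

Under $P^{(j)}$ we have $\mathbb P(V\le x)=\tau+x-x_j$ for $x\in[0,M]$. Hence $\mathbb P(G<j)<\tau<\mathbb P(G\le j)$. For even $j$, the two widths are $2j$ and $2j+1$. For odd $j$,

$$F_A(2j)=\mathbb P(G<j)\le\tau-\epsilon,\qquad F_B(2j)=\mathbb P(G\le j)\ge\tau+\epsilon.$$

For an outermost cell the corresponding probability is $0$ or $1$, and the same bounds hold. □

An increasing transformation of the scores preserves the lemma. It can place them in $[0,1]$ and make the ratio of the widths as large as desired.

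### C.2 Proof of Theorem A(I)

Take $M=\alpha$ and $\theta_j=j\alpha/((L+1)\tau)$ for $0\le j\le L+1$. Then $x_j=j\alpha/(L+1)$, so Lemma C.1 applies. The probability of any event under $(P^{(j)})^{\otimes L}$ is a polynomial in $j$ of degree at most $L$. Its $(L+1)$st difference vanishes, so

$$\sum_{j\text{ even}}2^{-L}\binom{L+1}j(P^{(j)})^{\otimes L}=\sum_{j\text{ odd}}2^{-L}\binom{L+1}j(P^{(j)})^{\otimes L}.$$

The weights on each side sum to one. Drawing $j$ independently for each block gives two representations of the same stream law. By the left one, a valid gate fires with probability at most $\delta$. By the right one, the same bound holds in some environment with all laws in $\mathcal G_\epsilon$. □

### C.3 Lower bound in Theorem A(III)

The Hellinger affinity $\int\sqrt{dP\,dP'}$ multiplies over products and cannot decrease under a common randomization. A test with both errors at most $\delta$ forces it to be at most $2\sqrt\delta\le\delta^{1/6}$. Thus, if $k$ independent units of affinity $\rho$ suffice for such a test,

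$$k\ge\frac{\ln(1/\delta)}{6\ln(1/\rho)}.\tag{4}$$

*Bounded $\chi$.* Apply Lemma C.1 with $M=\alpha$, $x_0=\alpha/2$ and $x_1=\alpha/2+2\epsilon$. The biases $\theta_0,\theta_1$ differ by $2\epsilon/\tau$ and stay away from $0$ and $1$. So $P^{(0)}$ and $P^{(1)}$ have affinity at least $1-C\epsilon^2$. Using constant environments in (4) gives $W^*\ge c\epsilon^{-2}\ln(1/\delta)$. We may therefore assume that $\chi$ exceeds a large constant, and also that $\eta\le1/10$.

*Step 1: the biases.* Fix $K$ with $\min(\eta/32,\sigma^2/8)K^2\ge11$, and put

$$h=\frac{(1+\eta)\epsilon}{\sigma^2},\qquad v=\frac{1-2\eta}{Lh^2\sigma^2},\qquad m=\lceil Kv\rceil.$$

Then $\pi^2v\ge(1-4\eta)\chi$, and we may assume $v\ge1$. Let $\psi(s)=\ln(\tau+\alpha e^s)-\alpha s$, and let $\theta_j=\alpha+\psi'(jh)$ for $|j|\le m$.

We have $mh\le2K/(L\epsilon)$. For large $L\epsilon$ it follows that $(1-\eta/4)\sigma^2\le\psi''\le(1+\eta)\sigma^2$ on $[-mh,mh]$, and that $|\theta_j-\alpha|\le\eta\alpha/4$. Take $M=\eta/4$. Then $x_j=M\tau+(1-M)(\theta_j-\alpha)$ lies in $[0,M]$, and consecutive gaps are at least $(1-\eta/4)^2(1+\eta)\epsilon>\epsilon$. Lemma C.1 applies.

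A block from $P^{(j)}$ can be generated from a count $N\sim\mathrm{Bin}(L,\theta_j)$ by a randomization that does not depend on $j$. It is enough to bound the affinity for counts.

*Step 2: a prior with Gaussian posterior.* Draw an index $I\in\{-m,\dots,m\}$ with probabilities proportional to $\exp(-j^2/(2v)+L\psi(jh))$. Put $X=vh(N-\alpha L)$. The likelihood ratio of $\mathrm{Bin}(L,\theta_j)$ to $\mathrm{Bin}(L,\alpha)$ is $\exp(jX/v-L\psi(jh))$. Hence

$$\mathbb P(I=j\mid N)\ \propto\ e^{-(j-X)^2/(2v)},\qquad|j|\le m.\tag{5}$$

*Step 3: the posterior is rarely centered near the ends.* We have $L\psi(jh)\le(1-\eta)j^2/(2v)$, and the prior's normalizer is at least $1$. Thus

$$\mathbb P(|I|>m/4)\le(2m+1)e^{-\eta m^2/(32v)}.$$

Given $I=j$, we have $|\mathbb EX|\le vh^2L(1+\eta)\sigma^2|j|\le|j|$. By Hoeffding's inequality, $X$ deviates from this mean by more than $m/4$ with probability at most $2e^{-\sigma^2m^2/(8v)}$. The choice of $K$ now gives $\mathbb P(|X|>m/2)\le Ce^{-\pi^2v}$.

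*Step 4: the count hides the parity.* Let $r=\mathbb E[(-1)^I\mid N]$ and suppose $|X|\le m/2$. Poisson summation gives

$$\Big|\sum_{j\in\mathbb Z}(-1)^je^{-(j-X)^2/(2v)}\Big|\le\sqrt{2\pi v}\sum_{l\text{ odd}}e^{-\pi^2l^2v/2}\le C\sqrt v\,e^{-\pi^2v/2}.$$

The terms with $|j|>m$ have total size at most $C\sqrt v\,e^{-m^2/(8v)}$. The normalizer in (5) is at least $c\sqrt v$, from the terms with $|j-X|\le\sqrt v$. Hence $|r|\le Ce^{-\pi^2v/2}$. Together with Step 3, this gives $\mathbb Er^2\le Ce^{-\pi^2v}$.

*Step 5: the window.* The laws of $N$ given even $I$ and given odd $I$ have affinity

$$\frac{\mathbb E\sqrt{1-r^2}}{2\sqrt{\mathbb P(I\text{ even})\,\mathbb P(I\text{ odd})}}\ \ge\ 1-\mathbb Er^2\ \ge\ 1-Ce^{-\pi^2v}.$$

Draw each block's index independently, from the even prior under the null and from the odd prior under the alternative. By (4), $\lceil W^*/L\rceil\ge ce^{\pi^2v}\ln(1/\delta)$. For large $\chi$ the right side is at least $2$, so $W^*\ge cLe^{(1-4\eta)\chi}\ln(1/\delta)$. Finally $L\epsilon^2=\pi^2\sigma^2/\chi\ge ce^{-\eta\chi}$. Rescale $\eta$. □

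### C.4 Proof of Proposition 3.3

Suppose the inequality holds at $s$, and put $q=Q_B(\tau+\alpha s)$. Consider the bounded statistic

$$G=1-\mathbf 1\{A\le q\}/\tau-\mathbf 1\{B>q\}/\alpha.$$

Under the given marginals, $\mathbb EG>1-s-(1-s)=0$. Under a null law, either $F_A(q)\ge\tau$ or $F_B(q)<\tau$, so $\mathbb EG\le0$. For small $\lambda>0$, the product $\prod_t(1+\lambda G_t)$ is a nonnegative supermartingale under the null. On the given streams it diverges almost surely, by the strong law of large numbers.

Otherwise, use the quantile matching of Kolotilin & Wolitzky (2024). Put $z(u)=(Q_A(u),Q_B(u))$. For $s\in(0,1)$, let $a=Q_A(\tau s)$ and $b=Q_B(\tau+\alpha s)$, so that $a\le b$. For $\beta\in(0,1)$, place masses $(1-\beta)\tau$, $(1-\beta)\alpha$ and $\beta$ at $z(\tau s)$, $z(\tau+\alpha s)$ and $(a,b)$. This law has $\mathbb P(A\le a)\ge\tau$ and $\mathbb P(B\ge b)>\alpha$, so it is null.

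Drawing $s$ uniformly and independently at each step produces an i.i.d. stream within total variation $\beta$ per step of the target. A valid gate therefore fires on the target by step $T$ with probability at most $\delta+T\beta$. Let $\beta\to0$, and then $T\to\infty$. □

## D UNKNOWN CHANGE TIMES: PROOF OF THEOREM 3.2

Every scheduled environment satisfies the unscheduled condition, so $W^*_{\rm u}\ge W^*$.

*The gate.* Take $n=\min(L-3,\lceil\epsilon^{-2}\rceil)$. As in Appendix B.2, $n\ge d+2$ when $L\epsilon\ge(1+3\eta)\pi\sigma$ and $\epsilon$ is small. For $t\in\mathcal T=\{n+4,\dots,W-2\}$, let $D_t$ be the statistic (1) on steps $t-n-3,\dots,t-4$. On the next six steps compute the Cramér–von Mises-type statistic

$$J_t=\sum_{Z\in\{A,B\}}\ \sum_{s\in\{t-3,\,t+2\}}\big(\mathbf 1\{Z_{t-2}\le Z_s\}-\mathbf 1\{Z_{t+1}\le Z_s\}\big)\big(\mathbf 1\{Z_{t-1}\le Z_s\}-\mathbf 1\{Z_t\le Z_s\}\big).$$

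Then $|J_t|\le4$, and $J_t$ is independent of $D_t$. With $\Gamma=12(n+1)/\Delta^3$, fire at step $W$ if

$$\Sigma=\sum_{t\in\mathcal T}D_t(1+\Gamma J_t)>0.$$

We bound $\mathbb E\Sigma$ when all laws are null. By Theorem 3.1(a), the same argument applies to $-\Sigma$ when all laws lie in $\mathcal G_\epsilon$.

*Step 1: the correction.* If $t$ is not a change time, the second factor in each summand of $J_t$ has conditional mean zero, so $\mathbb EJ_t=0$. At a change time $t$, write $P=P_{t-1}$, $P'=P_t$ and $\kappa=\kappa(P,P')$. Then

$$\mathbb EJ_t=\sum_{Z\in\{A,B\}}\int(F_Z-F'_Z)^2\,d(F_Z+F'_Z)\ \ge\ \kappa^3/3.$$

To see the inequality, suppose $F(x)>F'(x)$, and let $Q$ be the quantile function of $F$. For $F'(x)<u<F(x)$ we have $Q(u)\le x$, and so $(F-F')(Q(u))\ge u-F'(x)$. Integration gives $\int(F-F')^2dF\ge(F(x)-F'(x))^3/3$. The opposite sign is symmetric.

At a change time $t$, the group defining $D_t$ lies inside the preceding regime, because $n+3\le L$. Hence

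$$\Gamma\,\mathbb E[D_tJ_t]\le-\Gamma\Delta\kappa^3/3=-4(n+1)\kappa^3/\Delta^2.\tag{6}$$

*Step 2: groups crossing a change.* For the same change time, the groups defining $D_{t+3},\dots,D_{t+n+3}$ contain $0,1,\dots,n$ observations from $P'$, with the rest from $P$. A binomial count with a uniformly distributed success probability is uniform on $\{0,\dots,n\}$; this is Bayes's billiard identity. Since $D$ is symmetric in its inputs,

$$\sum_{s=t+3}^{t+n+3}\mathbb ED_s=(n+1)\int_0^1\mu\big((1-\lambda)P+\lambda P'\big)\,d\lambda\ \le\ (n+1)(\kappa-\Delta).\tag{7}$$

The inequality is Theorem 3.1(a). The right sides of (6) and (7) sum to at most $-(n+1)\Delta/2$. This is immediate if $\kappa\le\Delta/2$, and otherwise follows from $4\kappa^3/\Delta^2\ge\kappa$.

*Step 3: summation.* The index sets in (7) are disjoint for distinct changes. Every other $D_s$ uses a single regime and has mean at most $-\Delta$. At most two change times $t$ have $[t,t+n+3]$ partly inside and partly outside $\mathcal T$. Each of these contributes at most $(n+1)R$, since its correction has nonpositive mean. Therefore

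$$\mathbb E\Sigma\le-\Delta|\mathcal T|/2+3(n+1)R\le-\Delta W/8$$

once $W\ge CnR/\Delta$.

*Step 4: concentration.* Each of the $W$ independent steps enters at most $n+6$ summands, and each summand has size at most $5R\Gamma$. By bounded differences, either error probability is at most $\exp(-c\Delta^2W/(nR\Gamma)^2)$. It suffices to take

$$W=\big\lceil Cn^4\Delta^{-8}R^2\ln(1/\delta)\big\rceil\le C\epsilon^{-16}R^2\ln(1/\delta).$$

This is finite. When $L\epsilon\ge C$, the estimate of $R^2$ in Appendix B.2 applies with $L-3$ in place of $L$. Rescaling $\eta$ gives the stated upper bound, and Theorem A(III) then gives the asymptotic equivalence. □
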